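# A Constant-Factor Approximation Algorithm for Multi-Echelon Distribution Trees with Valley-Shaped Holding Rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the extension of the One-Warehouse Multiple-Retailer Problem to distribution trees of arbitrary depth. Demands are known and vary over time, there are no capacities or backlogs, and each location has a stationary ordering cost and a stationary linear holding rate. For $k$ echelons and holding rates that increase towards the customers, the best known approximation factor was $k$. We give an $(11+\varepsilon)$-approximation for every depth. It applies whenever the rates along each root-to-leaf path are first nonincreasing and then nondecreasing, which includes the standard model of nonnegative echelon holding costs. We also show that no constant factor is possible if each demand has its own independent monotone holding cost function at each echelon. In that model, for every even $k\ge 10$, there is no $(k/4-1)$-approximation unless P = NP, even for serial systems.

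**KEYWORDS.** approximation algorithm, multi-echelon lot-sizing, one-warehouse multiple-retailer

**Main Area:** Combinatorial Optimization

## 1. Introduction

In the *One-Warehouse Multiple-Retailer Problem* (OWMR), items pass through two locations before reaching a customer. Each location pays a fixed cost per order, and pays for the items it keeps in stock. Many supply chains are deeper: a plant supplies regional centers, which supply depots, which supply stores. We call the corresponding problem the *Distribution Tree Problem* (DTP).

When demand rates are constant, depth is no obstacle to approximation. Roundy (1985, 1986) showed that power-of-two policies come within about 2% of the optimum, first for two echelons and then for general networks with nonnegative echelon holding costs. When demands vary over time, the known factors for DTP grow linearly with the depth. The difficulty is synchronization. A location can afford to copy a few orders of its parent, but the parent has also copied orders, and so the copies accumulate along a path.

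Pedrosa (n.d.) showed that, with two echelons, a constant factor survives when the holding cost functions of the warehouse and of the retailers are unrelated to each other. We ask which holding cost models admit a factor that does not depend on the number of echelons. We show that the classical model does, and that the independent model does not.

### 1.1. Related works

Serial systems with linear holding costs can be solved in polynomial time (Zangwill, 1969), while OWMR is NP-hard (Arkin et al., 1989). Levi et al. (2008) gave a 1.8-approximation for OWMR. Stauffer et al. (2011) and Gayon et al. (2017) gave combinatorial 2-approximations under general cost structures. The primal-dual 5-approximation of Pedrosa allows independent monotone holding costs, with a subadditive warehouse cost.

The closest earlier work is by Stauffer (2018), who studied $k$-echelon extensions of OWMR. He obtained a $(2k-1)$-approximation under general assumptions on how holding costs change towards the customers, and a $k$-approximation when they change monotonically. To our knowledge, no factor independent of $k$ was known when the rates increase.

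Such factors are known for two other multi-level structures. Assembly systems have a 2-approximation (Levi et al., 2006). Trees in which intermediate locations keep no stock have constant factors as well (Becchetti et al., 2009; Cheung et al., 2016; see also the final section of Bienkowski et al., 2014). In both cases one may assume that all orders are nested, which is false for DTP. For the Joint Replenishment Problem (JRP) with submodular ordering costs, which also has no intermediate stock, see Bosman and Olver (2020) and Levi et al. (2026).

### 1.2. Formal definition

We are given a rooted tree with $N$ locations and periods $1,\dots,T$, where $T\ge2$. The root orders from an external supplier, and every other location orders from its parent. Location $v$ has an ordering cost $K_v\ge0$ and a holding rate $h_v\ge0$ per unit and period. The input lists a quantity $d_{vt}\ge0$ for each location and period. A *demand* is a pair $\delta=(v,t)$ with $d_\delta=d_{vt}>0$. When a demand is fixed, $v_1,\dots,v_n=v$ denotes its path from the root. The number of echelons $k$ is the largest number of locations on a root-to-leaf path.

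A *schedule* $S$ gives each location $v$ a set $S_v$ of order periods. Its ordering cost is $K(S)=\sum_vK_v|S_v|$. A *chain* for $\delta$ is a sequence of periods
$$s_1\le s_2\le\dots\le s_n\le s_{n+1}:=t .$$
The chain is *in $S$* if $s_j\in S_{v_j}$ for all $j\le n$. Serving $\delta$ along it costs $d_\delta\sum_jh_{v_j}(s_{j+1}-s_j)$. A schedule is *feasible* if it contains a chain for every demand. The goal is to choose a feasible schedule and a chain for each demand, so as to minimize the sum of ordering and holding costs.

### 1.3. Our results

We give a deterministic $(11+\varepsilon)$-approximation for DTP with *valley-shaped* rates, that is, rates that are first nonincreasing and then nondecreasing along each root-to-leaf path (Theorem 1). It runs in polynomial time for each fixed $\varepsilon>0$. This class includes all instances with nonnegative echelon holding costs, where no location has a smaller rate than its parent. It also includes all two-echelon instances. In our cost model, the factor is better than the known bound $k$ once $k\ge12$. We leave open the case of arbitrary stationary rates.

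The algorithm has two phases, based on two ideas.

- For a bottleneck version of the holding cost, *all* echelons can be synchronized by at most doubling the number of orders of each location. This gives a schedule with nearly twice the fractional ordering cost, but with a holding cost that may be too large by a factor $O(\log^2T)$.
- This schedule tells us, up to a polylogarithmic factor, on which time scale each demand should be improved at each echelon. The improvement then splits into subproblems with $o(\log T)$ relevant periods each. We solve these exactly, and charge each order to a constant number of them on average.

We also use standard tools: LP filtering (Lin and Vitter, 1992), random hierarchical partitions (Bartal, 1996), and dynamic programming on shifted grids (Hochbaum and Maass, 1985; Arora, 1998). Hierarchical partitions of time appear in inventory problems in Nonner and Sviridenko (2013) and Bosman and Olver (2020). Copying neighboring orders of the parent is a standard device for OWMR (Levi et al., 2008; Stauffer et al., 2011).

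Our second result concerns Pedrosa's independent, demand-specific holding costs, applied at every echelon. For every even $k\ge10$, this problem has no $(k/4-1)$-approximation unless P = NP (Theorem 2).

Section 2 describes the cost model, and Section 3 the linear program. Section 4 gives the algorithm, and Section 5 its analysis. Section 6 proves the lower bound.

## 2. Holding cost model

**Definition 1.** The rates are *valley-shaped* if, along every path leaving the root, no strict decrease of the rate comes after a strict increase. A location is in the *core* if the rates are nonincreasing on the path from the root to it.

We assume valley-shaped rates until the end of Section 5. Thus, if $v$ is not in the core and $u$ is its parent, then $h_u\le h_v$.

Fix a demand $\delta$, and let $v_{j_0}$ be the last core location on its path. Its *effective rates* are
$$\eta_j=h_{v_{\max\{j,j_0\}}},\qquad j=1,\dots,n,$$
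and we put $\eta_0=0$. They are nondecreasing in $j$, and $\eta_j\le h_{v_j}$. The effective cost per unit of a chain $s$ is
$$\operatorname{cost}(s)=\sum_{j=1}^n\eta_j(s_{j+1}-s_j)=\sum_{j=1}^n(\eta_j-\eta_{j-1})(t-s_j).\tag{1}$$

The *latest chain* in a feasible schedule $S$ is obtained by taking, for $j=n,\dots,1$, the largest $s_j\in S_{v_j}$ with $s_j\le s_{j+1}$. It is coordinatewise largest among the chains in $S$, so it minimizes (1). We call $\ell^S_j=t-s_j$ the *delay* of $\delta$ at $v_j$. We write $H(S)$ for the sum of $d_\delta\operatorname{cost}(s)$ over the latest chains of all demands.

Let OPT be the minimum of $K(S)+H(S)$ over feasible schedules. It is at most the optimum of DTP. By the next lemma, it suffices to approximate OPT.

**Lemma 1.** *A feasible schedule $S$ can be turned, in polynomial time, into a solution of DTP with cost at most $K(S)+H(S)$.*

*Proof.* For each order of a core location, follow latest orders from it up to the root, and move it to the period of the root order that is reached. Delete the order if no root order is reached. All these moves are computed from the original $S$, and they do not increase the number of orders.

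If $s$ was the latest chain of $\delta$, then $s_1,\dots,s_{j_0}$ are all moved to $s_1$. So $(s_1,\dots,s_1,s_{j_0+1},\dots,s_n)$ is in the new schedule, and its true cost per unit is $\operatorname{cost}(s)$. □

## 3. A linear programming formulation

Let $y_{v\tau}$ indicate an order of $v$ in period $\tau$, and let $x^\delta_s$ indicate that $\delta$ uses chain $s$. The relaxation is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{v,\tau}K_vy_{v\tau}+\sum_\delta d_\delta\sum_s\operatorname{cost}(s)\,x^\delta_s\\
\text{subject to}\quad&\textstyle\sum_sx^\delta_s=1&&\text{for all }\delta,\\
&\textstyle\sum_{s:\,s_j=\tau}x^\delta_s\le y_{v_j\tau}&&\text{for all }\delta,j,\tau,\\
&x,y\ge0 .
\end{aligned}
$$
The chains of a demand are the paths of an acyclic network on the pairs $(j,\tau)$. Hence the program has a compact flow formulation, and we can compute an optimal solution $(x,y)$ with polynomial support. Denote the two terms of its objective value by $K_{\rm LP}$ and $H_{\rm LP}$. Then $K_{\rm LP}+H_{\rm LP}\le\mathrm{OPT}$.

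## 4. The algorithm

Fix $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, and let $q=\lceil\log_2T\rceil$. We will use the bound $\sum_{i=1}^T1/i\le q+1$. The steps are as follows.

1. Solve the linear program and round it to a feasible schedule $A$.
2. Refine $A$:
   - (a) create requests for smaller delays, and distribute them among pieces;
   - (b) solve each piece exactly;
   - (c) add the resulting orders to $A$, obtaining a schedule $S$.
3. Apply Lemma 1 to $S$.

Steps 1 and 2 each depend on some shifts, which have polynomially many possible values. The algorithm tries all of them, and the analysis treats them as uniformly random.

### 4.1. Rounding phase

For each location $v$, let $P_v$ be the set of periods $p$ at which $\lfloor(1+\varepsilon)\sum_{\tau\le p}y_{v\tau}\rfloor$ increases. Then $|P_v|\le(1+\varepsilon)\sum_\tau y_{v\tau}$. Moreover, $P_v$ meets every interval of periods whose $y_v$-mass is at least $1/(1+\varepsilon)$.

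Choose a shift $\xi\in\{0,\dots,2^q-1\}$. The *weight* $w_\tau$ of period $\tau$ is the largest power of two that divides $\tau+\xi$ and does not exceed $2^q$. For periods $r\le s$, let
$$w(r,s)=\max\{w_\tau: r<\tau\le s\},$$
with $w(s,s)=0$.

We build $A$ from the root down, and give each order $z\in A_v$ a *label* $c_v(z)$. At the root $v$, we set $A_v=P_v$, with all labels zero. For a location $v$ with parent $u$, we do the following for each $p\in P_v$.

**Forward rule.** If $A_u$ has an order after $p$, let $z$ be the first one. Add $z$ to $A_v$ with label $c_u(z)$.

**Backward rule.** If $A_u$ has an order at or before $p$, let $r$ be the last one.

- If $v$ is in the core, add $r$ to $A_v$ with label zero.
- Otherwise, let $c=\max\{c_u(r),\,h_uw(r,p)\}$. Add to $A_v$ the largest $z\in[r,p]$ with $h_vw_z\ge c$, and give it label $c$.

A period that is added more than once keeps its smallest label. Among all values of $\xi$, we keep one that minimizes $H(A)$.

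Informally, the label is the worst single step that the items of an order have paid for. The backward rule moves an order earlier for as long as this does not make the worst step worse.

### 4.2. Refinement phase

We use the following parameters:
$$\Lambda=(q+1)(q+2)(1+1/\varepsilon),\qquad \kappa=\text{the least power of two with }\kappa\ge\Lambda/\varepsilon,$$
$$m=\Big\lceil\frac{\log_2\kappa+4}{2+\varepsilon}\Big\rceil,\qquad\rho=2^m,\qquad D=2\kappa\rho,\qquad\Gamma=\kappa\rho(q+1),\qquad M=2\rho/\varepsilon .$$

Round every positive rate up to an integer power of two, and mark the rounded values with a hat. The core and the indices $j_0$ are not changed. For a demand, put $e_j=\hat\eta_j-\hat\eta_{j-1}\ge0$. By (1), the cost
$$\hat H(S)=\sum_\delta d_\delta\sum_je_j\ell_j^S$$
satisfies $H(S)\le\hat H(S)\le2H(S)$. We write $a_1,\dots,a_n$ for the latest chain of a demand in $A$, with $a_{n+1}=t$, and we put $\ell_j=t-a_j$.

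**Grids and pieces.** Choose independent shifts
$$\xi'\in\{0,\dots,2^q-1\},\qquad\varphi\in\{0,\dots,m-1\},\qquad\zeta\in\{0,\dots,M-1\}.$$
The *scales* are the numbers $\sigma=2^i$ with $i\in\mathbb Z$, $i\equiv\varphi\pmod m$, and $1/(2\rho)<\sigma\le T/2$. The *grid* of scale $\sigma$ consists of the integers $g$ for which $(g+\xi')/\sigma$ is an integer. For $\sigma\le1$, it contains all integers. Let $\lfloor\tau\rfloor_\sigma$ be the largest grid point not exceeding $\tau$. For a fixed scale and integers $r\le s$,
$$\Pr_{\xi'}\big[(r,s]\text{ contains a grid point}\big]\le(s-r)/\sigma.\tag{2}$$

Number the points of each grid consecutively. For each integer $i$, the $M+2\rho$ consecutive points starting with number $\zeta+iM$ form a *piece*. Any $2\rho+1$ consecutive points lie in a common piece. On average over $\zeta$, a point lies in $1+\varepsilon$ pieces of its scale. We delete points larger than $T$ from the pieces.

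**Definition 2.** A grid point $g$ of scale $\sigma$ is *free* at $v$ if $A_v$ has no order in $[g-D\sigma,\,g)$.

We will see that a request never needs a new order at a free point.

**Requests.** A *request* is a triple $(\delta,j,b)$, where $e_j>0$ and $b$ is an integer with $\ell_j/\kappa<b\le\ell_j$. It asks for a delay of less than about $b$ at $v_j$. It has the following data.

- Its *penalty* is $\frac32d_\delta e_j$.
- Its *scale* is the unique scale $\sigma$ with $2\sigma\le b<2\rho\sigma$.
- Its *window* is the set of grid points from $\lfloor t-b+1\rfloor_\sigma$ to $\lfloor t\rfloor_\sigma$. There are at most $2\rho+1$ of them.
- Its *end* is the largest index $j'\in[j,n]$ with $\hat\eta_{j'}\le\Gamma\hat\eta_j$.

The request is *dropped* if $a_{j'+1}<\lfloor t\rfloor_\sigma$. Otherwise, it is assigned to one piece of its scale that contains its window.

**The problem of a piece.** We choose a set $X_v$ of points of the piece for each location $v$. An assigned request is *met* if its window contains points $g_j\le\dots\le g_{j'}$ with $g_i\in X_{v_i}$ for all $j\le i\le j'$. We pay $K_v$ for each point of $X_v$ that is not free at $v$, and we pay the penalties of the assigned requests that are not met.

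Each piece with an assigned request is solved optimally. The set $S_v$ consists of $A_v$ and of the non-free points of $X_v$ from all these pieces. A non-free point comes after an order of $A$, so it is a valid period. Among all values of the shifts, we keep one that minimizes $K(S)+H(S)$.

### 4.3. Solving a piece

Call a location a *step* if it is outside the core and its rounded rate exceeds that of its parent. The *sources* of $v$ are the root and those steps $u$ on the path to $v$, possibly $v$ itself, that satisfy $\hat h_v\le\Gamma\hat h_u$.

For a source $u$ of $v$ and a point $z$ of the piece, consider nondecreasing sequences of chosen points, one for each location on the path from $u$ to $v$, whose last term is at most $z$. Let $F_{uv}(z)$ be the largest possible first term, or $-\infty$ if there is no such sequence. The *state* of $v$ is the table of all these values.

We use dynamic programming from the leaves up. For each location $v$ and each possible state of its parent, we try all sets $X_v$. We minimize the sum of three terms: the cost of $X_v$, the penalties of the unmet requests that end at $v$, and the optimal values of the children given the resulting state of $v$.

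## 5. Analysis

We first analyze the rounding phase.

**Lemma 2.** *The backward rule is well defined, $|A_v|\le2|P_v|$, and all labels in the core are zero. Moreover, let $v_1,\dots,v_j=v$ be the path to $v$, and let $z\in A_v$. Then:*

*(i) $c_v(z)\le h_vw_z$;*

*(ii) there are orders $s_i\in A_{v_i}$ with $s_1\le\dots\le s_j=z$ and $h_{v_i}w(s_i,s_{i+1})\le c_v(z)$ for all $i<j$.*

*Proof.* Each point of $P_v$ adds at most two orders. We prove the rest by induction from the root, where it is trivial. Let $u$ be the parent of $v$.

If $v$ is in the core, then so is $u$. Every order of $v$ is then an order of $u$ and has label zero, so (i) and (ii) hold.

Suppose that $v$ is not in the core, so $h_u\le h_v$. An order added by the forward rule inherits (i) and (ii) from $u$. Consider the backward rule. If $c=c_u(r)$, then $h_vw_r\ge h_uw_r\ge c$ by (i). Otherwise $c=h_uw_\tau\le h_vw_\tau$ for some $\tau\in(r,p]$. In both cases $z$ exists, and it satisfies (i) by definition. For (ii), append $z$ to the sequence of $r$, and note that $c_u(r)\le c$ and $h_uw(r,z)\le h_uw(r,p)\le c$. □

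Define the *bottleneck* of a chain by
$$\beta(s)=\max_i\eta_iw(s_i,s_{i+1}).$$
Since the effective rates are nondecreasing,
$$\eta_jw(s_j,t)\le\beta(s)\qquad\text{for all }j.\tag{3}$$
For a demand $\delta$ and $\lambda\ge0$, let $W_j(\lambda)$ be the set of periods $\tau\le t$ with $\eta_jw(\tau,t)\le\lambda$. This is an interval ending at $t$.

The next lemma is the reason why depth causes no loss. It says that if each location can separately serve a demand within a given bottleneck, then they can do so jointly.

**Lemma 3.** *If $P_{v_j}$ meets $W_j(\lambda)$ for every $j$, then $A$ contains a chain for $\delta$ with bottleneck at most $\lambda$.*

*Proof.* Write $W_j=W_j(\lambda)$. We show by induction that $A_{v_j}$ has an order in $W_j$ with label at most $\lambda$. For $j=n$, this proves the lemma, by Lemma 2(ii) and $\eta_i\le h_{v_i}$.

The case $j=1$ is immediate. For $j>1$, put $u=v_{j-1}$ and $v=v_j$. Let $z'\in A_u\cap W_{j-1}$ have label at most $\lambda$, and take $p\in P_v\cap W_j$. If $v$ is in the core, then $W_j=W_{j-1}$. Otherwise, $\eta_{j-1}=h_u$ and $\eta_j=h_v$.

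Suppose that $z'>p$. The forward rule adds an order $z$ with $p<z\le z'\le t$, so $z\in W_j$. If $v$ is in the core, its label is zero. Otherwise, Lemma 2(i) gives
$$c_v(z)\le h_vw_z\le h_vw(p,t)\le\lambda .$$

Now suppose that $z'\le p$. The backward rule finds $r\in[z',p]$, so $r\in W_{j-1}$. If $v$ is in the core, then $r$ is the required order. Otherwise, $h_uw(r,p)\le h_uw(r,t)\le\lambda$. We also have $c_u(r)\le\lambda$. This is clear if $r=z'$, and if $r>z'$ then
$$c_u(r)\le h_uw_r\le h_uw(z',t)\le\lambda .$$
Hence the rule adds an order $z$ with label $c\le\lambda$. By the maximality of $z$, we have $h_vw(z,p)\le c\le\lambda$. Together with $h_vw(p,t)\le\lambda$, this gives $z\in W_j$. □

**Lemma 4.** *The schedule $A$ is feasible, $K(A)\le2(1+\varepsilon)\,\mathrm{OPT}$, and $H(A)\le\Lambda\,\mathrm{OPT}$.*

*Proof.* The bound on $K(A)$ follows from Lemma 2 and the bound on $|P_v|$.

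We next compare the bottleneck of a chain with its cost. The weight $w_\tau$ equals $2^i$ with probability $2^{-i-1}$ for $i<q$, and equals $2^q$ with probability $2^{-q}$. Its mean is therefore $1+q/2$. Bounding maxima by sums gives
$$\mathbb E_\xi\,\beta(s)\le(1+q/2)\operatorname{cost}(s).\tag{4}$$

In the other direction, $L$ consecutive periods always include one with weight greater than $L/2$. So (3) gives $\eta_j(t-s_j)\le2\beta(s)$. If $s_j\le\tau<s_{j+1}$, then holding a unit from $\tau$ to $\tau+1$ costs $\eta_j\le2\beta(s)/(t-\tau)$. Summing over $\tau$, we get, for every $\xi$,
$$\operatorname{cost}(s)\le2(q+1)\,\beta(s).\tag{5}$$

Fix $\xi$, and let $\lambda_\delta=(1+1/\varepsilon)\sum_sx^\delta_s\beta(s)$. By Markov's inequality, the chains with $\beta(s)\le\lambda_\delta$ have $x^\delta$-mass at least $1/(1+\varepsilon)$. By (3), each of them has $s_j\in W_j(\lambda_\delta)$. Thus $W_j(\lambda_\delta)$ has $y_{v_j}$-mass at least $1/(1+\varepsilon)$, and it meets $P_{v_j}$.

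Lemma 3 and (5) now show that $A$ is feasible and that $H(A)\le2(q+1)\sum_\delta d_\delta\lambda_\delta$. By (4), the mean of this bound over $\xi$ is at most $\Lambda H_{\rm LP}$. □

We turn to the refinement phase, starting with its running time.

**Lemma 5.** *For fixed $\varepsilon$, the dynamic program solves a piece optimally in polynomial time.*

*Proof.* Let $u\ne v$ be a source of $v$. Then $u$ is also a source of the parent $v'$ of $v$, because rates do not decrease below a step. For a point $z$, let $z'$ be the largest point of $X_v$ not exceeding $z$. We have $F_{uv}(z)=F_{uv'}(z')$, and $F_{vv}(z)=z'$ if $v$ is its own source. All these values are $-\infty$ if $z'$ does not exist. So the state of $v$ is determined by $X_v$ and the state of its parent.

For a request $(\delta,j,b)$ we have $e_j>0$, so $v_j$ is the root or a step. By the definition of $j'$, it is a source of $v_{j'}$. The request is met exactly when
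$$F_{v_jv_{j'}}(\lfloor t\rfloor_\sigma)\ge\lfloor t-b+1\rfloor_\sigma .$$
This can be read from the state of $v_{j'}$, so the recursion is correct.

The steps on a path have distinct rounded rates. Hence a location has at most $L=2+\log_2\Gamma$ sources. With $B=M+2\rho$, there are at most $(B+1)^{BL}$ states and $2^B$ choices of $X_v$. For fixed $\varepsilon$,
$$\kappa=O(\log^2T),\qquad B=O(\rho)=O\big((\log T)^{2/(2+\varepsilon)}\big),\qquad L=O(\log\log T).$$
Therefore $2^B(B+1)^{BL}=2^{o(\log T)}$. □

Let $Z$ be the sum of the optimal values of the pieces, and let $Z'$ be the total penalty of the dropped requests.

**Lemma 6.** *For every choice of the shifts, $K(S)+H(S)\le K(A)+Z+Z'+3H(A)/\kappa$.*

*Proof.* We claim that, if a request $(\delta,j,b)$ is met, then
$$\ell_j^S\le\tfrac32(b-1).\tag{6}$$
Let $g_j,\dots,g_{j'}$ be the points that meet it. Put $s_i=\max\{a_i,g_i\}$ for $j\le i\le j'$, and $s_i=a_i$ for all other $i$. The request was not dropped, so $g_{j'}\le\lfloor t\rfloor_\sigma\le a_{j'+1}$. Hence $s$ is a chain.

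If $g_i>a_i$, then
$$g_i-a_i\le t-a_j=\ell_j<\kappa b<D\sigma .$$
In this case $g_i$ is not free at $v_i$, and it was added to $S_{v_i}$. So the chain $s$ is in $S$. Since $\sigma\le b/2$,
$$\ell_j^S\le t-\lfloor t-b+1\rfloor_\sigma\le b-1+\max\{\sigma-1,0\}\le\tfrac32(b-1),$$
which proves (6).

Now fix $\delta$ and $j$ with $e_j>0$. Let $U$ be the number of requests $(\delta,j,b)$ that are dropped or not met. If some request of this pair is met, the least such $b$ satisfies $b-1\le\lfloor\ell_j/\kappa\rfloor+U$. If none is met, then $\ell_j^S\le\ell_j=\lfloor\ell_j/\kappa\rfloor+U$, because $S$ contains $A$. In both cases,
$$\ell_j^S\le\tfrac32(\ell_j/\kappa+U).$$

Multiply by $d_\delta e_j$ and sum. It follows that $H(S)\le\hat H(S)$ is at most $\frac3{2\kappa}\hat H(A)\le3H(A)/\kappa$, plus the penalties of all dropped or unmet requests. Finally, the orders added to $A$ are paid for in the pieces. □

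**Lemma 7.** *$\mathbb E\,Z'\le6H(A)/\kappa$.*

*Proof.* If $(\delta,j,b)$ is dropped, then $(a_{j'+1},t]$ contains a grid point of its scale. Given $\varphi$, by (2) this has probability at most $\ell_{j'+1}/\sigma\le2\rho\ell_{j'+1}/b$. The end $j'$ does not depend on $b$ or on the shifts. Summing over $b$,
$$\mathbb E\,Z'\le3\rho(q+1)\sum_\delta d_\delta\sum_{j:\,e_j>0}e_j\,\ell_{j'+1}.$$

Write $\ell_{j'+1}=\sum_{i=j'+1}^n(a_{i+1}-a_i)$, and fix $i$. Every $j$ whose end is less than $i$ has $\hat\eta_j<\hat\eta_i/\Gamma$. By telescoping, the values $e_j$ of these indices sum to at most $\hat\eta_i/\Gamma$. Hence the double sum is at most $\hat H(A)/\Gamma\le2H(A)/\Gamma$. The lemma follows from $\Gamma=\kappa\rho(q+1)$. □

It remains to compare the pieces with a schedule $O$ that attains OPT. There are many scales, and an order of $O$ has a rounded copy in each of them. Most of these copies turn out to be free.

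**Lemma 8.** *With $\mu=(1+\varepsilon)(3+\varepsilon)$, we have $\mathbb E\,Z\le\mu\big(K(A)+K(O)\big)+3H(O)$.*

*Proof.* In each piece of scale $\sigma$, let $X_v$ consist of the points $\lfloor o\rfloor_\sigma$, with $o\in O_v$, that belong to the piece. We bound the total cost of these solutions.

Consider an assigned request $(\delta,j,b)$ with $b>\ell_j^O$. The latest chain of $\delta$ in $O$ satisfies $t-b+1\le o_j\le\dots\le o_{j'}\le t$. The points $\lfloor o_i\rfloor_\sigma$ therefore meet the request. So at most $\ell_j^O$ assigned requests of the pair $(\delta,j)$ are unmet. Each request is assigned to at most one piece, so the total penalty is at most $\frac32\hat H(O)\le3H(O)$.

Now fix a location $v$. Let $Y_\sigma$ be the set of points $\lfloor o\rfloor_\sigma$, with $o\in O_v$, that are not free at $v$. A *gap* is a pair $p<p'$ of consecutive elements of $A_v\cup O_v$.

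Take $g=\lfloor o\rfloor_\sigma\in Y_\sigma$. Since $g$ is not free, the last element $p$ of $A_v\cup O_v$ before $g$ exists, and $p\ge g-D\sigma$. The next element $p'$ satisfies $g\le p'\le o$. Hence $g=\lfloor p'\rfloor_\sigma$ and $p'-g<\sigma$. We charge $g$ to the gap $(p,p')$.

A gap of length $\gamma=p'-p$ is thus charged at most once per scale. It is charged only if $\gamma<(D+1)\sigma\le2D\sigma$ and $(p,p']$ contains a grid point. A given power of two is a scale with probability at most $1/m$. By (2), the expected charge of the gap is at most
$$\frac1m\sum_{i:\ 2^i>\gamma/(2D)}\min\Big\{1,\frac{\gamma}{2^i}\Big\}\le\frac{\log_2(2D)+2}{m}=\frac{m+\log_2\kappa+4}{m}\le3+\varepsilon .$$

There are at most $|A_v|+|O_v|$ gaps, so
$$\mathbb E\sum_\sigma|Y_\sigma|\le(3+\varepsilon)\big(|A_v|+|O_v|\big).$$
The sets $Y_\sigma$ do not depend on $\zeta$, and each point lies in $1+\varepsilon$ pieces on average over $\zeta$. Multiplying by $K_v$ and summing over $v$ completes the proof. □

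**Theorem 1.** *For every fixed $\varepsilon'>0$, there is a deterministic polynomial-time $(11+\varepsilon')$-approximation for DTP with stationary ordering costs and stationary, linear, valley-shaped holding rates, on trees of any depth. In particular, this holds for nonnegative echelon holding costs.*

*Proof.* By Lemmas 6, 7 and 8, some choice of the shifts gives
$$K(S)+H(S)\le(1+\mu)K(A)+\mu K(O)+3H(O)+9H(A)/\kappa .$$
We have $\mu\ge3$ and $\kappa\ge\Lambda/\varepsilon$. By Lemma 4, the right-hand side is at most
$$\big(2(1+\varepsilon)(1+\mu)+\mu+9\varepsilon\big)\,\mathrm{OPT}.$$
The coefficient tends to $11$ as $\varepsilon\to0$. Lemma 1 gives a solution of DTP with no greater cost, and OPT is at most the optimum of DTP.

There are polynomially many shifts, at most $N^2T^2$ requests, and no more pieces to solve than requests. The running time follows from Lemma 5. □

## 6. Independent holding costs

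We now replace the linear rates by the natural $k$-echelon version of Pedrosa's model. Each demand has, at each location of its path, its own function $f(r,s)$, which gives the cost of holding a unit there from period $r$ to period $s$. Each function vanishes when $r=s$, is nondecreasing under inclusion of intervals, and is subadditive. No relation is assumed between different functions. Ordering costs remain stationary.

We use the following result of Sachdeva and Saket (2011, Theorem 1.4). For every $r\ge4$ and $\varepsilon>0$, minimum vertex cover in $r$-uniform $r$-partite hypergraphs, with the partition given, is NP-hard to approximate within $r/2-1+1/(2r)-\varepsilon$. The vertex weights in their construction can be removed by the usual rounding and replication of vertices.

**Theorem 2.** *Let $k\ge10$ be even. Unless P = NP, the $k$-echelon problem with independent, demand-specific holding costs has no polynomial-time $(k/4-1)$-approximation. This holds even if the tree is a path, all demands are at its last location, and every holding cost function is additive over periods.*

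*Proof.* Let $r=k/2$ and $\alpha=r/2-1$. Take a hypergraph with parts $V_1,\dots,V_r$ and edge set $E$. Number its vertices $1,\dots,n$, so that $V_1$ comes first, then $V_2$, and so on. Let $\nu$ be the size of a minimum vertex cover, and put $Q=n+r$.

*Construction.* The locations are $1,\dots,2r$, in series, with root $1$. The ordering cost is $n$ at the root, $1$ at even locations, and $0$ at the other odd locations.

Period $1$ is followed by $Q$ blocks of $n+|E|$ periods each. Let $B_c$ be the period just before block $c$. In this block, period $B_c+i$ represents vertex $i$, and each of the last $|E|$ periods represents one edge.

In the period of edge $\{i_1<\dots<i_r\}$, there is a unit demand at location $2r$. For this demand, holding from $\tau$ to $\tau+1$ costs nothing

- at location $2j-1$, if $\tau<B_c+i_j$;
- at location $2j$, if $\tau\ge B_c+i_j$.

In all other cases it costs $\Omega=rQ(n+r+1)$. These costs are nonnegative and additive over periods, so they have the required properties.

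*From a cover to a schedule.* Let $C$ be a minimum cover. The root orders only in period $1$, and the other odd locations order in every period. Location $2j$ orders in period $1$. In each block $c$, it also orders in period $B_c+n+1$ and in the periods $B_c+i$ with $i\in C\cap V_j$. The ordering cost is
$$n+r+Q(\nu+r)=Q(\nu+r+1).$$
For an edge with $i_j\in C$, take the chain with $s_1=\dots=s_{2j-1}=1$, with $s_{2j}=B_c+i_j$, and with all later orders in period $B_c+n+1$. It has no holding cost. An $\alpha$-approximate solution thus costs at most $\alpha Q(\nu+r+1)<\Omega$, so it has no holding cost either.

*From a schedule to a cover.* Consider a solution with no holding cost, and a block $c$. We find a cover whose size is at most the ordering cost spent in this block.

If the root orders in the block, take all $n$ vertices. Otherwise, take the vertices $i\in V_j$, for $j=1,\dots,r$, such that location $2j$ orders in period $B_c+i$. To see that they form a cover, consider the chain that serves an edge of this block. It has $s_1\le B_c$.

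Suppose that $s_{2j-1}\le B_c+i_j$, as is the case for $j=1$. Then $s_{2j}\le B_c+i_j$, since otherwise the unit would pay at location $2j-1$. If this inequality is strict, the unit cannot wait at location $2j$, and so $s_{2j+1}=s_{2j}<B_c+i_j$. For $j<r$, this gives the hypothesis for $j+1$. For $j=r$, it is impossible, because $s_{2r+1}$ is the period of the demand. Hence $s_{2j}=B_c+i_j$ for some $j$, and the edge is covered.

The cheapest block gives a cover of size at most $\alpha(\nu+r+1)$. If $\nu\ge4r\alpha(r+1)$, this is at most $(\alpha+1/(4r))\nu$. Otherwise $\nu$ is bounded by a constant, and a minimum cover can be found by enumeration. We obtain an $(r/2-1+1/(4r))$-approximation for vertex cover in these hypergraphs, which implies P = NP. □

## References

Arkin, E., Joneja, D., and Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8(2):61–66.

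Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of FOCS*, p. 184–193.

Becchetti, L., Marchetti-Spaccamela, A., Vitaletti, A., Korteweg, P., Skutella, M., and Stougie, L. (2009). Latency-constrained aggregation in sensor networks. *ACM Transactions on Algorithms*, 6(1).

Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., and Sgall, J. (2014). Better approximation bounds for the joint replenishment problem. In *Proceedings of SODA*, p. 42–54. arXiv:1307.2531.

Bosman, T. and Olver, N. (2020). Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*. arXiv:1912.00101.

Cheung, M., Elmachtoub, A. N., Levi, R., and Shmoys, D. B. (2016). The submodular joint replenishment problem. *Mathematical Programming*, 158:207–233.

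Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42(3).

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136.

Levi, R., Perakis, G., and Zhang, E. (2026). Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858.

Levi, R., Roundy, R. O., and Shmoys, D. B. (2006). Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research*, 31(2):267–284.

Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54(4):763–776.

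Lin, J.-H. and Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*, p. 771–782.

Nonner, T. and Sviridenko, M. (2013). An efficient polynomial-time approximation scheme for the joint replenishment problem. In *Proceedings of IPCO*, p. 314–323.

Pedrosa, L. L. C. (n.d.). A primal-dual approximation algorithm for the one-warehouse multiple-retailer problem. Institute of Computing, University of Campinas.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31(11):1416–1430.

Roundy, R. (1986). A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Mathematics of Operations Research*, 11(4):699–727.

Sachdeva, S. and Saket, R. (2011). Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs. arXiv:1105.4175.

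Stauffer, G. (2018). Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Mathematical Methods of Operations Research*. doi:10.1007/s00186-018-0642-4.

Stauffer, G., Massonnet, G., Rapine, C., and Gayon, J.-P. (2011). A simple and fast 2-approximation algorithm for the one-warehouse multi-retailers problem. In *Proceedings of SODA*, p. 67–79.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, 15(9):506–527.
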